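\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\DF}{\mathcal D_\sigma}
\newcommand{\Pa}{\mathscr P_{\mathrm a}}
\newcommand{\Ps}{\mathscr P_*}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\bL}{\mathbf L}
\newcommand{\m}{\mathbf m}
\newcommand{\G}{\mathsf G}
\newcommand{\D}{\mathsf D}
\newcommand{\fT}{\mathfrak T}
\newcommand{\fB}{\mathfrak B}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Spectrum and heat kernel of the Dirichlet--Ferguson measure\\
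in the spherical Hellinger--Kantorovich geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We diagonalize the Laplacian on the space of probability measures over a closed connected Riemannian manifold of dimension at least two, for the spherical Hellinger--Kantorovich gradient and the Dirichlet--Ferguson measure with intensity proportional to the volume. In analogy with the round sphere, we obtain a Weyl law, a bounded heat kernel, and a logarithmic Sobolev inequality whose constant has the optimal order in the total intensity. Between purely atomic measures whose $n$-th largest mass is $o(n^{-3/2})$ we prove a pointwise Varadhan formula, governed by a transport problem in which atoms cannot be split.
\end{abstract}

\section{Introduction and the main results}

Let $\X$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, with distance $\mathsf d$ and normalized volume measure $\bar\sigma$. Fix $\beta>0$ and put $\sigma:=\beta\bar\sigma$. These assumptions are in force throughout. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta$ on $\X$, let $e_0=1,e_1,\dots$ be corresponding real eigenfunctions, orthonormal in $L^2(\bar\sigma)$, and set $\alpha_k:=\sqrt{1+\lambda_k}$. We abbreviate $\int f\dd\mu$ to $\mu f$, and write $I_\alpha$ for the modified Bessel function.

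Let $\Pa$ be the set of purely atomic probability measures on $\X$. Its elements are written $\eta=\sum_i s_i\delta_{x_i}$ and $\eta'=\sum_j s'_j\delta_{x'_j}$, with distinct positions and non-increasing masses. A basic neighborhood of $\eta$ consists of the measures having $N$ distinct atoms that are $\eps$-close, in mass and position, to the first $N$ atoms of $\eta$. Continuity on $\Pa$ always refers to this \emph{atomic topology}, cf.~\cite{EK94}. The Dirichlet--Ferguson measure $\DF$ with intensity $\sigma$, see \cite{Fer} and \S\ref{s:prel}, is concentrated on
\[
\Ps:=\{\eta\in\Pa:\ s_n=o(n^{-3/2})\},
\]
a set which includes all finitely supported measures. For functions on $\Pa$, the symbols $\|\cdot\|_p$, $\langle\cdot,\cdot\rangle$ and $\Ent$ refer to $\DF$.

\paragraph{The round sphere}
For $\ell\ge0$ and $z>0$ put
\[
\Lambda(\ell):=\ell(\ell+2\beta-2),\qquad
\mu_\ell(z):=\Gamma(\beta)\Big(\frac z2\Big)^{1-\beta}I_{\ell+\beta-1}(z)
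=\sum_{m\ge0}\frac{\Gamma(\beta)\,(z/2)^{\ell+2m}}{m!\,\Gamma(m+\ell+\beta)}.
\]
Our model is the following group of classical facts.

\begin{theorem*}[Harmonic analysis on the sphere]
Suppose that $2\beta\ge3$ is an integer. Let $(Y_n)$ be a real basis of spherical harmonics on $\mathbb S^{2\beta-1}$, orthonormal for the uniform distribution, and let $\ell_n$ be the degree of $Y_n$. Then
\[
-\Delta Y_n=\Lambda(\ell_n)Y_n,\qquad e^{z\,\theta\cdot\theta'}=\sum_n\mu_{\ell_n}(z)Y_n(\theta)Y_n(\theta'),
\]
and the heat kernel satisfies $-4t\log p_t(\theta,\theta')\to\arccos^2(\theta\cdot\theta')$ as $t\downarrow0$.
\end{theorem*}

\paragraph{Main results}
Dello Schiavo and Lytvynov \cite{DSL} characterized $\DF$ by a Mecke-type identity, which they derive from the identity for the gamma measure by integrating out the total mass. We apply the same polar decomposition to the Laplacian. Each of the facts above then has an exact counterpart on the space of probability measures.

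A \emph{cylinder function} is a function $u(\eta)=F(\eta f_1,\dots,\eta f_n)$ with $F\in C^1(\mathbb R^n)$ and $f_m\in C^\infty(\X)$. Its first variation is $u'_\eta:=\sum_m\partial_mF(\eta f_1,\dots,\eta f_n)f_m$. Its squared gradient in the spherical Hellinger--Kantorovich geometry \cite{LMS,LM} and its energy are
\begin{equation}\label{form}
\G(u)(\eta):=\int|\nabla u'_\eta|^2\dd\eta+4\Var_\eta(u'_\eta),\qquad \cE(u):=\int\G(u)\dd\DF .
\end{equation}

\begin{theorem}[Spectrum]\label{t:spec}
The form $\cE$ on cylinder functions is closable in $L^2(\DF)$, and its closure is a Dirichlet form. Its generator $\bL$ has an orthonormal basis of bounded continuous eigenfunctions $Y_0=1,Y_1,\dots$, with
\[
-\bL Y_n=\Lambda(\ell_n)Y_n .
\]
The degrees $0=\ell_0<\ell_1\le\cdots$ do not depend on $\beta$. They are given, with multiplicity, by
\begin{equation}\label{gen}
\sum_{n\ge0}q^{\ell_n}=\prod_{(k,j)\in\mathbb N_0^2\setminus\{(0,0)\}}\frac1{1-q^{1+\alpha_k+2j}},\qquad 0<q<1 .
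\end{equation}
\end{theorem}

A \emph{matching} of $\eta$ and $\eta'$ is a set $M$ of pairs $(i,j)$ of labels of their atoms in which no $i$ and no $j$ is repeated. Unless otherwise stated, $M$ ranges over all finite matchings, including the empty one. Put
\[
K(z;x,x'):=\frac z{2\beta}\sum_{k\ge0}I_{\alpha_k}(z)e_k(x)e_k(x'),\qquad
\mathsf c(x,x'):=\cos\min\{\mathsf d(x,x'),\pi/2\}.
\]
The roles of $e^{z\,\theta\cdot\theta'}$ and of the spherical distance are played by $\Psi$ and by $\D\in[0,\pi/2]$, where
\begin{align*}
\Psi(z;\eta,\eta')&:=\sum_M\prod_{(i,j)\in M}K\Big(z\sqrt{s_is'_j};x_i,x'_j\Big),\\
\cos\D(\eta,\eta')&:=\sup_M\sum_{(i,j)\in M}\sqrt{s_is'_j}\;\mathsf c(x_i,x'_j).
\end{align*}
Note that $\D(\eta,\eta')=0$ if and only if $\eta=\eta'$.

\begin{theorem}[Heat kernel]\label{t:heat}
The following statements hold.
\begin{enumerate}
\item[$(i)$] For every $z>0$, absolutely and uniformly on $\Pa\times\Pa$,
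\begin{equation}\label{geg}
\Psi(z;\eta,\eta')=\sum_n\mu_{\ell_n}(z)Y_n(\eta)Y_n(\eta').
\end{equation}
\item[$(ii)$] For every $t>0$, the operator $P_t:=e^{t\bL}$ has a unique continuous kernel $p_t$ with respect to $\DF$. This kernel is strictly positive and bounded on $\Pa\times\Pa$, and
\[
\log\sup p_t\sim\frac{(\log t)^2}{16\,t}\qquad\text{as }t\downarrow0 .
\]
\item[$(iii)$] For all $\eta,\eta'\in\Ps$,
\[
\lim_{t\downarrow0}4t\log p_t(\eta,\eta')=-\D(\eta,\eta')^2 .
\]
\item[$(iv)$] The set $\Ps$ cannot be enlarged: if $\eta\in\Pa\setminus\Ps$, then $\limsup_{t\downarrow0}t\log p_t(\eta,\eta)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Logarithmic Sobolev inequality]\label{t:lsi}
Let $C_{\mathrm{LS}}$ be the least constant such that $\Ent(u^2)\le C_{\mathrm{LS}}\,\cE(u)$ on the domain of the closed form. There is $C<\infty$, depending only on $\X$, such that for all $\beta>0$
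\[
C^{-1}\log(1+1/\beta)\le C_{\mathrm{LS}}\le C\log(1+1/\beta).
\]
\end{theorem}

\begin{remark}
On $\Pa$, the spherical Hellinger--Kantorovich distance $\mathsf S$ is given by
\begin{equation}\label{shk}
\cos\mathsf S(\eta,\eta')=\sup\sum_{i,j}\sqrt{A_{ij}B_{ij}}\;\mathsf c(x_i,x'_j),
\end{equation}
where $A,B$ are non-negative arrays with $\sum_jA_{ij}\le s_i$ and $\sum_iB_{ij}\le s'_j$, see \cite{CPSV,LM}. Thus $\D$ is obtained from $\mathsf S$ by forbidding atoms to split. We show in Corollary~\ref{c:monge} that $\D>\mathsf S$ almost everywhere. The general theorem of Hino and Ram\'irez \cite{HR} concerns the heat flow between sets of positive measure. It gives neither a pointwise limit nor a formula for the distance.
\end{remark}

\begin{remark}
Both terms in \eqref{form} are needed. The first alone generates the Dirichlet--Ferguson diffusion \cite{DS}, which preserves the masses and is not ergodic. The second alone is the Fleming--Viot form \cite{ORS}, whose resolvent is not compact and for which Stannat \cite{Sta} disproved the logarithmic Sobolev inequality. For the sum, Ren and Wang \cite{RW} estimated the spectral gap, whose exact value is given in Corollary~\ref{c:weyl}. Logarithmic Sobolev inequalities on spaces of probability measures are known for related forms over one-dimensional bases \cite{DoS,Shao}, and for images of Gaussian measures \cite{RW2}.
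\end{remark}

\begin{remark}
On functions of the masses alone, $\bL$ is a multiple of the generator of the infinitely-many-neutral-alleles diffusion \cite{EK81}. The spectrum and transition density of that process, which correspond to the factors with $k=0$ in \eqref{gen}, are due to Griffiths \cite{Gri} and Ethier \cite{Eth}. For the same process, Feng, Sun, Wang and Xu \cite{FSWX} proved a logarithmic Sobolev inequality and an upper bound of the order appearing in Theorem~\ref{t:heat}$(ii)$.
\end{remark}

\begin{remark}
The assumption $d\ge2$ enters only through Lemma~\ref{l:dense}. We make no claim about the closure of \eqref{form} over the circle.
\end{remark}

\paragraph{Motivations and methods}
A main use of Mecke-type identities has been the construction of Brownian motions on spaces of measures. On the cone of non-negative measures this was done for the gamma measure in \cite{KLV,CKL}, and for Vershik's infinite-dimensional Lebesgue measure in \cite{DSS}. See also \cite{ESA} for essential self-adjointness. Once such a process exists, one wants to know whether it smooths, how it reaches equilibrium, and which distance governs its short-time behavior. The theorems above answer these questions on the unit sphere of the cone.

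We borrow the description of the gamma diffusion as a second quantization from \cite{KLV,CKL}, and the separation of variables on a cone from Cheeger \cite{Che}. The upper bound in Theorem~\ref{t:heat}$(iii)$ adapts the finite propagation speed argument of \cite{CGT}. The lower bound uses a continuous-time form of an inequality of Sa\u glam \cite{Sag} in place of a Harnack inequality.

\paragraph{Plan of the work}
The tools are collected in \S\ref{s:prel}. The three theorems and their corollaries, including the Weyl law, are proved in \S\ref{s:proofs}. Applications follow in \S\ref{s:appl}.

\section{Preliminaries}\label{s:prel}

Positive constants $c,C$ may change from line to line. They may depend on $\X$ and, except in the proof of Theorem~\ref{t:lsi}, on $\beta$.

\paragraph{The Dirichlet--Ferguson measure}
Let $\gamma=\sum_i\delta_{y_i}$, with $y_i=(r_i,x_i)$ and $r_1>r_2>\cdots$, be a Poisson process on $\hat\X:=(0,\infty)\times\X$ with intensity $\hat\sigma:=r^{-1}e^{-r}\dd r\otimes\sigma$. The gamma process $\sum_ir_i\delta_{x_i}$ factorizes as $R\eta$, where $\eta$ has law $\DF$ and $R=\sum_ir_i$ is an independent gamma variable with shape $\beta$, see \cite{Fer} or \cite[\S2]{DSL}. The positions are i.i.d.\ with law $\bar\sigma$ and independent of the masses. The numbers $T_n:=\beta\int_{r_n}^\infty r^{-1}e^{-r}\dd r$ are the arrival times of a standard Poisson process, and
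\begin{equation}\label{decay}
\log s_n=-T_n/\beta+O(1)\qquad\text{a.s.}
\end{equation}
In particular $\DF(\Ps)=1$. By the stick-breaking construction \cite{Set}, $\DF$ has full support in $\Pa$. Hence continuous functions that agree almost everywhere agree everywhere.

Let $\fT$ be the algebra of all $C^1$ functions of finitely many sums
\[
\sum_ig(s_i)f(x_i),\qquad g\in C^1[0,1],\quad g(0)=0,\quad f\in C^\infty(\X).
\]
It contains the cylinder functions. Each $u\in\fT$ is bounded and continuous, and $\partial_{s_i}u$ and $s_i^{-1}\nabla_{x_i}u$ are bounded uniformly in $i$ and $\eta$. We extend \eqref{form} by
\[
\G(u):=\sum_is_i^{-1}|\nabla_{x_i}u|^2+4\sum_is_i\Big(\partial_{s_i}u-\sum_js_j\partial_{s_j}u\Big)^2 .
\]

\begin{lemma}\label{l:dense}
The cylinder functions are dense in $\fT$ for the norm $(\|u\|_2^2+\cE(u))^{1/2}$.
\end{lemma}

\begin{proof}
The sums above are bounded, so the outer function may be assumed to have bounded gradient. By the chain rule and dominated convergence it suffices to approximate $u=\sum_ig(s_i)f(x_i)$. The norm of this function is at most $C_f\|g'\|_\infty$. By the Weierstrass theorem we may therefore take $g(s)=s^n$.

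Let $\psi\in C^1(\X^n)$, and let $w:=\sum_{\mathbf i\in A}s_{i_1}\cdots s_{i_n}\psi(x_{i_1},\dots,x_{i_n})$, where $A$ is either the set of all multi-indices or that of the non-constant ones. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
w^2+\G(w)\le5n^2\sum_{\mathbf i\in A}s_{i_1}\cdots s_{i_n}\big(\psi^2+|\nabla\psi|^2\big)(x_{i_1},\dots,x_{i_n}).
\end{equation}
Sums of products of smooth functions are dense in $C^1(\X^n)$, so $\eta\mapsto\eta^{\otimes n}\psi$ is a limit of cylinder functions.

Since $d\ge2$, the diagonal of $\X^2$ has zero capacity: there are smooth $\chi_\eps\colon\X^2\to[0,1]$, equal to $1$ near the diagonal, with $\chi_\eps\to0$ in $H^1(\X^2)$. Take $\psi(x_1,\dots,x_n):=f(x_1)\prod_{m=2}^n\chi_\eps(x_1,x_m)$. Then $\eta^{\otimes n}\psi-u$ is the sum $w$ over the non-constant multi-indices. For each of these,
\[
\big(\psi^2+|\nabla\psi|^2\big)(x_{i_1},\dots,x_{i_n})\le C_{f,n}\sum_{m:\,i_m\ne i_1}\big(\chi_\eps^2+|\nabla\chi_\eps|^2\big)(x_{i_1},x_{i_m}).
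\]
Conditioning on the masses, we see that the expectation of \eqref{cs} is $O(\|\chi_\eps\|_{H^1}^2)$.
\end{proof}

\paragraph{The gamma measure}
For $\alpha>-1$, let $L^\alpha_j$ be the Laguerre polynomials, normalized to form an orthonormal basis of $L^2(r^\alpha e^{-r}\dd r)$. For $\iota=(k,j)\in\mathbb N_0^2$ put
\[
\phi_\iota(r,x):=r^{(1+\alpha_k)/2}L_j^{\alpha_k}(r)\,e_k(x),\qquad\omega_\iota:=1+\alpha_k+2j .
\]
The $\phi_\iota$ are $\hat\sigma$-integrable and form an orthonormal basis of $L^2(\hat\sigma/\beta)$. By Laguerre's differential equation and $\alpha_k^2-1=\lambda_k$,
\begin{equation}\label{one}
-\big(4r\partial_r^2-4r\partial_r+r^{-1}\Delta\big)\phi_\iota=2\omega_\iota\phi_\iota .
\end{equation}

For $g_1,\dots,g_n\in L^1(\hat\sigma)\cap L^2(\hat\sigma)$, the multiple Wiener--It\^o integral of their tensor product is
\begin{equation}\label{wi}
W_n(g_1,\dots,g_n)=\sum_{J\subseteq\{1,\dots,n\}}\ \prod_{m\notin J}(-\hat\sigma g_m)\sum_{(i_m)_{m\in J}\text{ distinct}}\ \prod_{m\in J}g_m(y_{i_m}).
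\end{equation}
For a finitely supported $\m\colon\mathbb N_0^2\to\mathbb N_0$, let $\iota_1,\dots,\iota_n$ list each $\iota$ exactly $\m_\iota$ times, and set
\[
\m!:=\prod_\iota\m_\iota!,\qquad
H_\m:=(\beta^n\m!)^{-1/2}W_n(\phi_{\iota_1},\dots,\phi_{\iota_n}),\qquad\ell(\m):=\sum_\iota\m_\iota\omega_\iota .
\]
Let $\cH_\ell$ be the span of the finitely many $H_\m$ with $\ell(\m)=\ell$, and write $D_yV:=V(\gamma+\delta_y)-V(\gamma)$. We use the following standard consequences of the Poisson chaos expansion \cite{LP11,LP}.
\begin{enumerate}
\item[$(a)$] The $H_\m$ form an orthonormal basis of the square-integrable functions of $\gamma$.
\item[$(b)$] For $g\in L^1(\hat\sigma)\cap L^2(\hat\sigma)$, the function $\mathsf e_g:=e^{-\hat\sigma g}\prod_i(1+g(y_i))$ equals $\sum_nW_n(g,\dots,g)/n!$. The functions $\mathsf e_g$ with $0\le g\in C_c(\hat\X)$ span a dense subspace.
\item[$(c)$] If $\E V^2+\E\int(D_yV)^2\dd\hat\sigma(y)<\infty$, then
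\[
\beta^{-1}\,\E\Big(\int\phi_\iota(y)D_yV\dd\hat\sigma(y)\Big)^2=\sum_\m\m_\iota\,\big(\E[VH_\m]\big)^2 .
\]
\end{enumerate}

Let $\fB$ be the span of $1$ and of the functions $R^au(\eta)$ with real $a\ge1$ and $u\in\fT$. By inclusion--exclusion in \eqref{wi}, $H_\m$ is a polynomial in sums $\sum_ir_i^af(x_i)$ with $a\ge1$, so $H_\m\in\fB$. For $V\in\fB$ put
\[
\hat\cE(V):=\E\sum_i\big(4r_i(\partial_{r_i}V)^2+r_i^{-1}|\nabla_{x_i}V|^2\big).
\]
Since $\partial_{r_i}(R^au)=R^{a-1}\big(au+\partial_{s_i}u-\sum_js_j\partial_{s_j}u\big)$, the independence of $R$ and $\eta$ gives
\begin{equation}\label{polar}
\hat\cE(R^au,R^bv)=\E[R^{a+b-1}]\,\big(4ab\langle u,v\rangle+\cE(u,v)\big),\qquad a+b\ge1 .
\end{equation}

\begin{lemma}\label{l:fock}
For every $V\in\fB$ we have $\hat\cE(V)=2\sum_\m\ell(\m)\big(\E[VH_\m]\big)^2$.
\end{lemma}

\begin{proof}
Consider the $C^1$ functions $\psi$ on $\hat\X$ that vanish as $r\to0$ and for which $|\partial_r\psi|+r^{-1}|\nabla\psi|$ is bounded by a polynomial in $r$. This class contains every $\phi_\iota$. On it define
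\[
\mathsf q(\psi):=\int\big(4r(\partial_r\psi)^2+r^{-1}|\nabla\psi|^2\big)\dd\hat\sigma .
\]
The form $\mathsf q$ is closable in $L^2(\hat\sigma)$, because its weights are smooth and positive. Integration by parts and \eqref{one} give $\mathsf q(\phi_\iota,\psi)=2\omega_\iota\,\hat\sigma(\phi_\iota\psi)$, since the boundary term $4e^{-r}\psi\,\partial_r\phi_\iota$ vanishes at $0$ and at $\infty$. Thus the $\phi_\iota$ diagonalize the closure of $\mathsf q$, and
\[
\mathsf q(\psi)=2\beta^{-1}\sum_\iota\omega_\iota\big(\hat\sigma(\phi_\iota\psi)\big)^2 .
\]
The function $\psi(y):=D_yV$ belongs to this class, with $|\partial_r\psi|+r^{-1}|\nabla\psi|\le C_V(1+R+r)^{C_V}$. In particular $(c)$ applies to $V$. The Mecke identity \cite[Thm.~4.1]{LP} gives $\hat\cE(V)=\E\,\mathsf q(D_\cdot V)$, and $(c)$ concludes the proof.
\end{proof}

\paragraph{Bessel functions}
The formulas for special functions quoted below can be found in \cite{DLMF,Wat}. For $0<q<1$, $\kappa:=q^2/(1-q^2)$ and $\alpha>-1$, the Hille--Hardy formula reads
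\begin{equation}\label{hh}
\sum_{j\ge0}q^{\alpha+2j}(rr')^{\alpha/2}L^\alpha_j(r)L^\alpha_j(r')
=(1+\kappa)\,e^{-\kappa(r+r')}I_\alpha\big(2\sqrt{\kappa(1+\kappa)rr'}\big).
\end{equation}
For $z>0$ and $\alpha\ge0$ we have the Hartman--Watson representation, see \cite{Yor},
\begin{equation}\label{hw}
I_\alpha(z)=\int_0^\infty e^{-\alpha^2t}\vartheta_z(t)\dd t ,
\end{equation}
where $\vartheta_z$ is the \emph{non-negative} function
\[
\vartheta_z(t)=\frac{z\,e^{\pi^2/4t}}{\sqrt{\pi^3t}}\int_0^\infty e^{-\xi^2/4t-z\cosh\xi}\sinh\xi\,\sin\frac{\pi\xi}{2t}\dd\xi .
\]
Bounding the sine by its argument, we obtain
\begin{equation}\label{tail}
\int_1^\infty\vartheta_z(t)\dd t\le Ce^{-z},\qquad z\ge1 .
\end{equation}
Let $g_t(\tau):=(4\pi t)^{-1/2}e^{-\tau^2/4t}$.

\begin{lemma}\label{l:wind}
For $z>0$ and $0\le\tau<\pi$,
\[
e^{z\cos\tau}-e^{-z}\le2\pi\int_0^\infty g_t(\tau)\vartheta_z(t)\dd t\le e^{z\cos\tau}.
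\]
\end{lemma}

\begin{proof}
By \eqref{hw}, the middle term equals $\lim_{\eps\downarrow0}2\int_0^\infty e^{-\eps\alpha}I_\alpha(z)\cos(\alpha\tau)\dd\alpha$. Insert Schl\"afli's formula
\[
I_\alpha(z)=\frac1\pi\int_0^\pi e^{z\cos\theta}\cos(\alpha\theta)\dd\theta-\frac{\sin\alpha\pi}\pi\int_0^\infty e^{-z\cosh\xi-\alpha\xi}\dd\xi
\]
and integrate first in $\alpha$. The limit is
\[
e^{z\cos\tau}-\frac1\pi\int_0^\infty e^{-z\cosh\xi}\sum_\pm\frac{\pi\pm\tau}{\xi^2+(\pi\pm\tau)^2}\dd\xi ,
\]
and the last integral lies between $0$ and $\pi e^{-z}$.
\end{proof}

\begin{lemma}\label{l:K}
The function $K$ is continuous and strictly positive. Moreover:
\begin{enumerate}
\item[$(i)$] for $0<\eps\le1$ we have $K(z;x,x')\le C_\eps z^2e^{z(\mathsf c(x,x')+\eps)}$ for all $z,x,x'$;
\item[$(ii)$] for $0\le\rho<\tau<\pi/2$ we have $K(z;x,x')\ge c_{\rho,\tau}z^2e^{z\cos\tau}$ whenever $\mathsf d(x,x')\le\rho$.
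\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{hw}, $I_\alpha(z)$ decreases in $\alpha\ge0$. As $\sum_{n\in\mathbb Z}I_n(z)e^{n\xi}=e^{z\cosh\xi}$, it follows that $I_\alpha(z)\le e^{z\cosh\xi-(\alpha-1)\xi}$ for $\xi>0$. Both $k$ and $\|e_k\|_\infty$ are polynomially bounded in $\alpha_k$. Hence the series for $K$ converges absolutely and locally uniformly, and
\begin{equation}\label{crude}
|K(z;x,x')|\le C_\xi\,z\,e^{z\cosh\xi}.
\end{equation}
If $h_t$ is the heat kernel of $\X$ with respect to $\bar\sigma$, then \eqref{hw} gives
\[
K(z;x,x')=\frac z{2\beta}\int_0^\infty e^{-t}h_t(x,x')\vartheta_z(t)\dd t>0 .
\]
For $z\le1$ we have $I_\alpha(z)\le z^\alpha I_\alpha(1)$. Since $\alpha_1>\alpha_0=1$, we get $z^{-2}K\to1/(4\beta)$ uniformly as $z\to0$. It therefore suffices to prove both bounds for large $z$. We use Varadhan's formula $4t\log h_t\to-\mathsf d^2$, which holds uniformly on $\X^2$, see \cite[\S5.2]{Hsu}.

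$(i)$ If $\mathsf d(x,x')<\eps$, apply \eqref{crude} with $\cosh\xi=1+\eps/2$. Otherwise put $\tau:=\min\{\mathsf d(x,x'),\pi/2\}-\eps/2$. Then $e^{-t}h_t(x,x')\le C_\eps g_t(\tau)$ for all $t>0$, and Lemma~\ref{l:wind} applies.

$(ii)$ Choose $\tau'\in(\rho,\tau)$. Then $e^{-t}h_t(x,x')\ge c\,g_t(\tau')$ for $t\le1$. Lemma~\ref{l:wind} and \eqref{tail} give $K\ge cz(e^{z\cos\tau'}-Ce^{-z})$.
\end{proof}

\section{Proofs and corollaries}\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:spec}]
By Lemma~\ref{l:fock}, $(\hat\cE,\fB)$ is closable. For $v\in\fT$ we have $\hat\cE(Rv)=\beta(4\|v\|_2^2+\cE(v))$ and $\E[(Rv)^2]=\beta(\beta+1)\|v\|_2^2$. Hence $(\cE,\fT)$ is closable. By Lemma~\ref{l:dense}, its closure is also the closure of the form on cylinder functions. Since $\G$ obeys the chain rule on $\fT$, this closure is a Dirichlet form with a square field obeying the chain rule.

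Let $U=\sum_aR^au_a\in\fB$. The sum is finite, its exponents lie in $\{0\}\cup[1,\infty)$, and $u_0$ is constant. Put $u_a:=0$ for all other real $a$. By Lemma~\ref{l:fock}, $U\in\cH_\ell$ if and only if $\hat\cE(U,V)=2\ell\,\E[UV]$ for all $V\in\fB$. For $V=R^bv$, formula \eqref{polar} and $\E R^{a+b}=(a+b+\beta-1)\E R^{a+b-1}$ give
\[
\hat\cE(U,V)-2\ell\,\E[UV]=\sum_a\E[R^{a+b-1}]\Big(\cE(u_a,v)-\Lambda(2a)\langle u_a,v\rangle-(2\ell-4a+4)\langle u_{a-1},v\rangle\Big).
\]
The functions $b\mapsto\E R^{a+b-1}$ have different orders of growth for different $a$, so they are linearly independent. Consequently $U\in\cH_\ell$ if and only if all $u_a$ lie in the domain of $\bL$ and
\begin{equation}\label{rec}
\big(-\bL-\Lambda(2a)\big)u_a=(2\ell-4a+4)\,u_{a-1}\qquad\text{for all }a .
\end{equation}

Apply this to $U=H_\m$. Its coefficients $u_a$ span a finite-dimensional $\bL$-invariant subspace of $\fT$, which is spanned by eigenfunctions because $\bL$ is symmetric. By \eqref{rec}, the product of the operators $-\bL-\Lambda(2a)$ over the exponents $a\ge1$ of $U$ maps this subspace into the constants. Thus each non-constant eigenfunction in it has an eigenvalue $\Lambda(2a)>0$ with $a\ge1$. If $w\in L^2(\DF)$ is orthogonal to the coefficients of every $H_\m$, then $w(\eta)$ is orthogonal to every $H_\m$, so $w=0$. We obtain an orthonormal basis of eigenfunctions $Y_n\in\fT$ with eigenvalues $\Lambda(\ell_n)$, where $Y_0=1$, $\ell_0=0$, and $\ell_n\ge2$ for $n\ge1$.

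It remains to count. Put $b_n:=\ell_n+\beta-1>-1$. The functions
\begin{equation}\label{prod}
U_{n,j}:=\sqrt{\Gamma(\beta)}\,R^{\ell_n/2}L_j^{b_n}(R)\,Y_n(\eta)\in\fB,\qquad n,j\ge0,
\end{equation}
form an orthonormal basis of the square-integrable functions of $\gamma$. The coefficients $c_m$ of $L^{b_n}_j$ satisfy $m(m+b_n)c_m=-(j-m+1)c_{m-1}$, while $\Lambda(\ell_n+2m)-\Lambda(\ell_n)=4m(m+b_n)$. Hence \eqref{rec} holds with $\ell=\ell_n+2j$, that is,
\begin{equation}\label{level}
U_{n,j}\in\cH_{\ell_n+2j}.
\end{equation}
Computing $\sum_\ell q^\ell\dim\cH_\ell$ in the two bases gives
\[
\frac1{1-q^2}\sum_nq^{\ell_n}=\prod_\iota\frac1{1-q^{\omega_\iota}},
\]
and the product converges by Weyl's law on $\X$. Since $\omega_{(0,0)}=2$, this is \eqref{gen}.
\end{proof}

We record two consequences. First, $\ell_1=\min\{4,1+\alpha_1\}>2$. Second, let
\[
S_k(\eta):=\sum_{i_1,\dots,i_k\text{ distinct}}s_{i_1}\cdots s_{i_k}\in[0,1].
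\]
Since $\phi_{(0,0)}=r$, formula \eqref{wi} shows that $R^kS_k\in\bigoplus_{\ell\le2k}\cH_\ell$ and $\E[R^kS_k]=\beta^k$. In view of \eqref{level},
\begin{equation}\label{Sk}
S_k\in\operatorname{span}\{Y_n:\ell_n\le2k\},\qquad\|S_k\|_1=\frac{\beta^k\,\Gamma(\beta)}{\Gamma(\beta+k)} .
\end{equation}

\begin{lemma}\label{l:Psi}
The function $\Psi$ is jointly continuous, and $1\le\Psi\le e^{2z+Cz^2}$. Moreover:
\begin{enumerate}
\item[$(i)$] if $\eta,\eta'\in\Ps$, then $z^{-1}\log\Psi(z;\eta,\eta')\to\cos\D(\eta,\eta')$ as $z\to\infty$;
\item[$(ii)$] if $\eta\in\Pa\setminus\Ps$, then $\limsup_{z\to\infty}z^{-1}\log\Psi(z;\eta,\eta)>1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every matching satisfies $\sum_{(i,j)\in M}(s_is'_j)^{1/2}\le1$. By Lemma~\ref{l:K}$(i)$, its contribution to $\Psi$ is thus at most $e^{z(\cos\D+\eps)}\prod_{(i,j)\in M}C_\eps z^2s_is'_j$. Summing according to the size of $M$,
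\begin{equation}\label{up}
\Psi(z;\eta,\eta')\le e^{z(\cos\D+\eps)}\sum_{k\ge0}\frac{(C_\eps z^2)^k}{k!}S_k(\eta)S_k(\eta').
\end{equation}
This gives the uniform bound. In the same way, the matchings that use an atom from a given set of total mass $\delta$ contribute at most $C\delta z^2e^{2z+Cz^2}$. Continuity follows.

$(i)$ Keeping a single matching, with all its pairs at distance less than $\pi/2$, and using Lemma~\ref{l:K}$(ii)$, we get $\liminf z^{-1}\log\Psi\ge\cos\D$. For the converse, note that $\sum_n\log(1+vn^{-3/2})\le Cv^{2/3}$ for $v>0$. Hence, for $\eta\in\Ps$,
\[
\sum_k\frac{v^k}{k!}S_k(\eta)=\prod_n(1+vs_n)=e^{o(v^{2/3})}\qquad\text{as }v\to\infty .
\]
Taking $v=2k^{3/2}/\delta$ shows that $S_k(\eta)\le C_{\eta,\delta}\,\delta^k/\sqrt{k!}$ for every $\delta>0$. The series in \eqref{up} is therefore $O(\exp(2\delta\sqrt{C_\eps}\,z))$. Let $\delta\to0$ and then $\eps\to0$.

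$(ii)$ There are $\delta>0$ and infinitely many $k$ with $s_k\ge\delta k^{-3/2}$. Partition $\X$ into $Q$ sets of diameter at most $1$. One of them contains $m:=\lceil k/(2Q)\rceil$ of the atoms with labels in $(k/2,k]$. Fix $N$ and let $k\ge2N$. Consider the matchings that fix the first $N$ atoms and permute these $m$ atoms. By Lemma~\ref{l:K}$(ii)$,
\[
\Psi(z;\eta,\eta)\ge m!\,\big(c\,z^2\delta^2k^{-3}\big)^m\prod_{i\le N}K(zs_i;x_i,x_i).
\]
Take $z=Ak$, where $A$ is fixed so that $cA^2\delta^2\ge2Qe^2$. As $m!\ge(m/e)^m$, the factor in front of the product is at least $e^m\ge e^{z/(2QA)}$. The upper limit in $(ii)$ is thus at least $s_1+\dots+s_N+1/(2QA)$, and $A$ does not depend on $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heat}$(i)$ and $(ii)$]
Fix $q\in(0,1)$ and let $\kappa$ be as in \eqref{hh}. By that formula, the operator on $L^2(\hat\sigma)$ which multiplies $\phi_\iota$ by $q^{\omega_\iota}$ has the kernel
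\begin{equation}\label{kq}
k_q(y,y')=\beta^{-1}\sum_\iota q^{\omega_\iota}\phi_\iota(y)\phi_\iota(y')
=e^{-\kappa(r+r')}K\big(2\sqrt{\kappa(1+\kappa)rr'};x,x'\big).
\end{equation}
Termwise integration of the power series of $I_1$ gives $\int k_q(y,y')\dd\hat\sigma(y')=1-e^{-\kappa r}$. Let $\gamma'$ be an independent copy of $\gamma$, with expectation $\E'$. Put $z:=2\sqrt{\kappa(1+\kappa)RR'}$ and
\begin{align*}
\mathcal K(\gamma,\gamma')&:=(1+\kappa)^\beta e^{-\kappa(R+R')}\Psi(z;\eta,\eta')\\
&\phantom{:}=(1+\kappa)^\beta\sum_M\prod_{(i,j)\in M}k_q(y_i,y'_j)\prod_{i\text{ unmatched}}e^{-\kappa r_i}\prod_{j\text{ unmatched}}e^{-\kappa r'_j}.
\end{align*}
Let $0\le g\in C_c(\hat\X)$. We group the matchings by their set $J$ of matched labels $i$ and apply the multivariate Mecke identity \cite[Thm.~4.4]{LP} to $\gamma'$. This yields
\begin{align*}
\E'\Big[\mathcal K(\gamma,\gamma')\prod_j(1+g(y'_j))\Big]
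&=(1+\kappa)^\beta\,\E'\Big[\prod_je^{-\kappa r'_j}(1+g(y'_j))\Big]\\
&\qquad\times\sum_{J\text{ finite}}\ \prod_{i\notin J}e^{-\kappa r_i}\prod_{i\in J}\big(1-e^{-\kappa r_i}+k_qg(y_i)\big)\\
&=\exp\big(\hat\sigma(e^{-\kappa r}g)\big)\prod_i\big(1+k_qg(y_i)\big).
\end{align*}
Since $\hat\sigma(e^{-\kappa r}g)=\hat\sigma g-\hat\sigma(k_qg)$, the kernel $\mathcal K$ maps $\mathsf e_g$ to $\mathsf e_{k_qg}$. The case $g=0$ shows that it is a symmetric Markov kernel, hence an $L^2$-contraction. By $(b)$, it is the operator acting on $\cH_\ell$ as multiplication by $q^\ell$.

This operator is Hilbert--Schmidt. Expand its kernel in the basis \eqref{prod}, integrate against $Y_n(\eta)Y_{n'}(\eta')$, and sum over $j$ by \eqref{hh} with $\alpha=b_n$. After cancelling $(1+\kappa)^\beta e^{-\kappa(R+R')}$ we find
\[
\iint\Psi(z;\eta,\eta')Y_n(\eta)Y_{n'}(\eta')\dd\DF(\eta)\dd\DF(\eta')=\delta_{nn'}\,\mu_{\ell_n}(z)
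\]
for almost every $z$, and by continuity for every $z$. So \eqref{geg} holds in $L^2$.

The difference between $\Psi(z;\cdot,\cdot)$ and a partial sum of \eqref{geg} is the continuous kernel of a non-negative operator. Since $\DF$ has full support, it is non-negative on the diagonal. Thus $\sum_n\mu_{\ell_n}(z)Y_n(\eta)^2\le e^{2z+Cz^2}$ everywhere. For an integer $\ell\ge3$, take $z=2\sqrt\ell$ and keep the first term of the series for $\mu_{\ell_n}$. We obtain
\begin{equation}\label{shell}
\sum_{n:\ \ell-1<\ell_n\le\ell}Y_n(\eta)^2\le C^\ell\,\Gamma(\ell+\beta)\,\ell^{-(\ell-1)/2}\le C^\ell\ell^{\ell/2},\qquad\eta\in\Pa .
\end{equation}
As $\mu_\ell(z)\le C_z^{\ell+1}/\Gamma(\ell+\beta)$, the series \eqref{geg} converges absolutely and uniformly. Both sides are continuous, and $(i)$ follows.

By \eqref{shell}, the series
\begin{equation}\label{pt}
p_t(\eta,\eta'):=\sum_ne^{-t\Lambda(\ell_n)}Y_n(\eta)Y_n(\eta')
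\end{equation}
also converges absolutely and uniformly. It is a bounded continuous kernel for $P_t$ and satisfies the Chapman--Kolmogorov equation at every point. It is unique and non-negative because $\DF$ has full support. The eigenvalue $0$ is simple, so $P_t$ is positivity improving \cite[Thm.~XIII.44]{RS}. Hence $p_{3t}(\eta,\eta')=\langle p_t(\eta,\cdot),P_t\,p_t(\eta',\cdot)\rangle>0$.

Put $L:=\log(1/t)$. By \eqref{shell},
\[
\sup p_t\le1+\sum_{\ell\ge3}\exp\big(\tfrac12\ell\log\ell+C\ell-t(\ell-3)^2\big).
\]
As $t\downarrow0$, the terms with $\ell>L^2/t$ have a bounded sum. In each remaining term the exponent is at most $(\frac12+o(1))L\ell-t\ell^2\le(1+o(1))L^2/(16t)$. This proves the upper bound.

For the lower bound, \eqref{Sk} and the Cauchy--Schwarz inequality give
\[
S_k(\eta)^2\le\|S_k\|_2^2\sum_{\ell_n\le2k}Y_n(\eta)^2\le\|S_k\|_1\,e^{t\Lambda(2k)}p_t(\eta,\eta).
\]
Measures with many equal atoms show that $\sup S_k=1$. Hence $\log\sup p_t\ge k\log k-Ck-4tk^2$ for $t\le1$. Now take $k=\lfloor L/(8t)\rfloor$.
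\end{proof}

The next lemma is the diffusion analog of an inequality proved for non-negative symmetric matrices in \cite{Sag}.

\begin{lemma}\label{l:mono}
Let $u,v\ge0$ be bounded, with $\|u\|_2=\|v\|_2=1$. Then $t\mapsto t^{-1}\log\langle u,P_tv\rangle$ is non-decreasing.
\end{lemma}

\begin{proof}
By approximation we may assume that $u$ and $v$ are bounded away from $0$. Put $m(t):=\langle u,P_tv\rangle$, and $f:=P_ru$, $g:=P_{t-r}v$ for $0<r<t$. Integrals below are taken against $\DF$. By the chain rule,
\[
\frac{\mathrm d}{\mathrm dr}\int fg\log\frac gf=\int fg\,\big(\G(\log f)+\G(\log g)\big)\ge2\,\cE(f,g)=-2m'(t).
\]
Integrate over $r$, and apply Jensen's inequality to the probability densities $vP_tu/m(t)$ and $uP_tv/m(t)$:
\[
-2t\,m'(t)\le\int vP_tu\,\log\frac v{P_tu}+\int uP_tv\,\log\frac u{P_tv}\le-2m(t)\log m(t).
\]
This says that $(t^{-1}\log m)'\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heat}$(iii)$ and $(iv)$]
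Put
\[
\Phi(z):=\frac{(z/2)^{\beta-1}}{\Gamma(\beta)}\Psi(z;\eta,\eta'),\qquad
\tilde p_t:=e^{-t(\beta-1)^2}p_t(\eta,\eta'),\qquad a_n:=Y_n(\eta)Y_n(\eta').
\]
Then $\Phi(z)=\sum_na_nI_{b_n}(z)$ and $\tilde p_t=\sum_na_ne^{-tb_n^2}$. For $b>-1$ and $\xi>0$ we have $\int_0^\infty e^{-z\cosh\xi}I_b(z)\dd z=e^{-b\xi}/\sinh\xi$. Hence
\begin{equation}\label{poi}
\Theta(\xi):=\sum_na_ne^{-b_n\xi}=\sinh\xi\int_0^\infty e^{-z\cosh\xi}\,\Phi(z)\dd z
\end{equation}
holds in $[0,\infty]$ when $\eta=\eta'$, by Tonelli's theorem. It holds for $\eta\ne\eta'$ whenever the series converges absolutely.

\emph{Proof of $(iv)$.} Let $\eta=\eta'\notin\Ps$. By \eqref{geg}, $\Psi(z;\eta,\eta)$ increases in $z$. Lemma~\ref{l:Psi}$(ii)$ then shows that $\Theta(\xi)=\infty$ for some $\xi>0$. Suppose that $p_t(\eta,\eta)\le e^{\eps^2/t}$ for all small $t$, where $\eps:=\xi/3$. Taking $t=\eps/\ell$ gives $\sum_{\ell_n\le\ell}a_n=O(e^{2\eps\ell})$, so that $\Theta(\xi)<\infty$. This is a contradiction.

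\emph{Upper bound in $(iii)$.} Let $\eta,\eta'\in\Ps$ and $\D:=\D(\eta,\eta')$. By Lemma~\ref{l:Psi}$(i)$, the expression \eqref{poi} is finite for every $\xi>0$ at $(\eta,\eta)$ and at $(\eta',\eta')$. By the Cauchy--Schwarz inequality, the series $\Theta$ converges absolutely for $\operatorname{Re}\xi>0$. It is holomorphic there and bounded on vertical lines. Termwise Gaussian integration gives, for every $\eps>0$,
\begin{equation}\label{contour}
\tilde p_t=\frac1{i\sqrt{4\pi t}}\int_{\eps-i\infty}^{\eps+i\infty}e^{\xi^2/4t}\,\Theta(\xi)\dd\xi .
\end{equation}
In particular
\begin{equation}\label{diag}
1\le p_t(\eta,\eta)\le e^{o(1/t)},\qquad\eta\in\Ps,
\end{equation}
which settles the case $\D=0$. From now on assume $\D>0$.

On the strip $|\operatorname{Im}\xi|<\D$ we have $\operatorname{Re}\cosh\xi>\cos\D$. By Lemma~\ref{l:Psi}$(i)$, the right-hand side of \eqref{poi} extends $\Theta$ to an \emph{odd} holomorphic function on this strip. Fix $0<\tau<\D$. In \eqref{contour}, replace the segment from $\eps-i\tau$ to $\eps+i\tau$ by the broken line through $-i\tau$ and $i\tau$. The integral from $-i\tau$ to $i\tau$ vanishes by oddness. On the rest of the contour $|\operatorname{Im}\xi|\ge\tau$ and $0\le\operatorname{Re}\xi\le\eps$, so that $\tilde p_t=O(t^{-1/2}e^{(\eps^2-\tau^2)/4t})$. As $\eps$ and $\tau$ are arbitrary,
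\begin{equation}\label{gauss}
\tilde p_t\le C_{\tau,\eta,\eta'}\;g_t(\tau)\qquad\text{for all }0<\tau<\D,\quad0<t\le1 .
\end{equation}

\emph{Lower bound in $(iii)$.} Only $b_0$ can be negative, and $I_{|b_0|}(z)-I_{b_0}(z)=O(e^{-z})$ as $z\to\infty$. Also $\tilde p_t$ is bounded for $t\ge1$. Thus \eqref{hw}, \eqref{tail} and Lemma~\ref{l:Psi}$(i)$ give
\begin{equation}\label{mix}
\int_0^1\tilde p_t\,\vartheta_z(t)\dd t=\Phi(z)+O(e^{-z})=e^{z\cos\D+o(z)}.
\end{equation}
Fix $0<\delta<1/4$ and put $t_z:=\D/(2z\sin\D)$. We claim that the times $t>(1+\delta)t_z$ and $t<(1-\delta)t_z$ contribute an exponentially small fraction of \eqref{mix}. Let $\tau_\pm:=\D\pm h$ with $h>0$ small, let $\tau\in(\tau_-,\D)$, and write
\[
g_t(\tau)=g_t(\tau_\pm)\,e^{(\tau_\pm^2-\tau^2)/4t}.
\]
By \eqref{gauss} and Lemma~\ref{l:wind}, the two contributions are $O(e^{zE_+})$ and $O(e^{zE_-})$, where
\[
E_\pm:=\cos\tau_\pm+\frac{(\tau_\pm^2-\tau^2)\sin\D}{2\D(1\pm\delta)}
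\ \xrightarrow[\tau\uparrow\D]{}\ \cos\D-\frac{h\delta\sin\D}{1\pm\delta}+O(h^2).
\]
Choosing first $h$ small and then $\tau$ close to $\D$ makes $E_\pm<\cos\D$, which proves the claim.

On the other hand $\int g_t(\D)\vartheta_z(t)\dd t\le e^{z\cos\D}$. Consequently, for every large $z$ there is a time $t'\in[(1-\delta)t_z,(1+\delta)t_z]$ with $\tilde p_{t'}\ge e^{-o(z)}g_{t'}(\D)$. Given a small $t$, choose $z$ so that $(1+\delta)t_z=t$. Then $(1-2\delta)t\le t'\le t$ and
\[
\log p_{t'}(\eta,\eta')\ge-\frac{\D^2+o(1)}{4(1-2\delta)t}.
\]
Let $u,v$ be the $L^2$-normalizations of $p_{\delta t}(\eta,\cdot)$ and $p_{\delta t}(\eta',\cdot)$, and put $m(r):=\langle u,P_rv\rangle\le1$. By \eqref{diag}, $\log m(r)=\log p_{r+2\delta t}(\eta,\eta')+o(1/t)$, with an error independent of $r$. Lemma~\ref{l:mono} gives
\[
\log m(t-2\delta t)\ge\frac{1-2\delta}{1-4\delta}\,\log m(t'-2\delta t).
\]
Therefore $\liminf_{t\downarrow0}4t\log p_t(\eta,\eta')\ge-\D^2/(1-4\delta)$. Finally let $\delta\to0$.
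\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lsi}]
Here all constants depend only on $\X$. Note that $\phi_\iota$, $\omega_\iota$, $\ell_n$ and $\beta K$ do not depend on $\beta$. Formula \eqref{kq} with $q=1/20$ and Lemma~\ref{l:K}$(i)$ give $\phi_\iota(r,x)^2\le C\,20^{\omega_\iota}r^2e^{r/4}$. Hence $\hat\sigma(\phi_\iota^4)\le\beta C^{\omega_\iota}$.

Fix $\m\ne0$, with list $\iota_1,\dots,\iota_n$, and put $\ell:=\ell(\m)\ge2n$. Color the points of $\gamma$ independently and uniformly with $n$ colors. The color classes $\gamma_1,\dots,\gamma_n$ are independent Poisson processes with intensity $\hat\sigma/n$. The variables $Z_m:=n\gamma_m\phi_{\iota_m}-\hat\sigma\phi_{\iota_m}$ satisfy, by \eqref{wi} and the formula for Poisson cumulants,
\[
W_n(\phi_{\iota_1},\dots,\phi_{\iota_n})=\E[Z_1\cdots Z_n\mid\gamma],\qquad
\E Z_m^4=3n^2\beta^2+n^3\hat\sigma(\phi_{\iota_m}^4).
\]
By Jensen's inequality and independence,
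\[
(\E H_\m^4)^{1/4}\le(n^n/\m!)^{1/2}(1+n/\beta)^{n/4}C^\ell .
\]
The multinomial theorem gives $n!/\m!\le e^\ell(\sum_\iota e^{-\omega_\iota})^n$, so $n^n/\m!\le C^\ell$. Also $\dim\cH_\ell\le e^\ell\prod_\iota(1-e^{-\omega_\iota})^{-1}$. Hence on $\cH_\ell$ the ratio of the $L^4$ norm to the $L^2$ norm is at most $(C(1+\ell/\beta))^\ell$. We apply this to $R^{\ell_n/2}Y_n\in\cH_{\ell_n}$. The ratio is multiplicative over independent factors and is never less than $1$, so
\[
\|Y_n\|_4\le\big(C(1+\ell_n/\beta)\big)^{\ell_n}.
\]

Since $\ell_1>2$, we have $\Lambda(\ell_n)\ge c\,\ell_n(\ell_n+\beta)$. Moreover, for $\ell\ge1$,
\[
(\ell+\beta)\log(1+1/\beta)\ge\max\{1,\log(1+\ell/\beta)\}.
\]
Take $t:=A\log(1+1/\beta)$ with $A\ge1/c$. Every $w$ of mean zero then satisfies
\[
\|P_tw\|_4\le\|w\|_2\sum_{n\ge1}e^{-t\Lambda(\ell_n)}\|Y_n\|_4\le\|w\|_2\sum_{n\ge1}\big(Ce^{1-cA}\big)^{\ell_n}.
\]
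By \eqref{gen}, the last sum is at most $1/2$ for some $A$ depending only on $\X$. We conclude by a classical argument of Glimm. For $a\in\mathbb R$, expanding the fourth power and using $4|ab^3|\le2a^2b^2+2b^4$ gives
\[
\|a+P_tw\|_4^4\le a^4+8a^2\|P_tw\|_2^2+3\|P_tw\|_4^4\le\big(a^2+\|w\|_2^2\big)^2 .
\]
So $P_t$ is a contraction from $L^2$ to $L^4$. For a symmetric Markov semigroup this implies $\Ent(u^2)\le4t\,\cE(u)$, by Stein interpolation and Gross' differentiation argument, see \cite[Thm.~5.2.5]{BGL}. The upper bound is proved.

For the lower bound take $u:=S_2=1-\sum_is_i^2$. By \eqref{Sk}, $\cE(u)\le8(\beta+1)\Var_{\DF}(u)$. Applying the logarithmic Sobolev inequality to $1+\eps u$ and letting $\eps\to0$, we get $C_{\mathrm{LS}}\ge1/(4\beta+4)$. This suffices when $\beta$ is bounded away from $0$. If $\beta\le1$, then
\[
\E[R^4u^2]\ge2\,\E\sum_{i\ne j}r_i^2r_j^2=2\beta^2,\qquad\E R^4\le24\beta,
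\]
so $\|u\|_2^2\ge\beta/12$, whereas $\|u\|_1\le\beta$. Jensen's inequality gives $\Ent(u^2)\ge\|u\|_2^2\log(\|u\|_2^2/\|u\|_1^2)$. Hence $C_{\mathrm{LS}}\ge\frac1{16}\log\frac1{12\beta}$, which covers small $\beta$.
\end{proof}

\begin{corollary}[Spectral gap and Weyl law]\label{c:weyl}
The spectral gap of $-\bL$ is
\[
\Lambda(\ell_1)=\min\Big\{8(\beta+1),\ \lambda_1+2\beta\big(1+\sqrt{1+\lambda_1}\big)\Big\}.
\]
Let $N(\lambda)$ be the number of eigenvalues of $-\bL$ not exceeding $\lambda$, and let $v_d$ be the volume of the unit ball of $\mathbb R^d$. Then, as $\lambda\to\infty$,
\[
\log N(\lambda)\sim\frac{d+2}{d+1}\left(\frac{(d+1)!\,\zeta(d+2)\,v_d\operatorname{vol}(\X)}{2\,(2\pi)^d}\right)^{\frac1{d+2}}\lambda^{\frac{d+1}{2d+4}} .
\]
In particular, the spectrum of $\bL$ determines the dimension and the volume of $\X$.
\end{corollary}

\begin{proof}
The first formula follows from $\ell_1=\min\{4,1+\alpha_1\}$. By Weyl's law on $\X$, as $\xi\downarrow0$,
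\[
f(\xi):=\sum_{\iota\ne(0,0)}e^{-\xi\omega_\iota}=\frac{\sum_ke^{-\xi\alpha_k}}{2\sinh\xi}-e^{-2\xi}\sim B\xi^{-d-1},\qquad B:=\frac{d!\,v_d\operatorname{vol}(\X)}{2\,(2\pi)^d}.
\]
Moreover $f(\xi)\le C\xi^{-d-1}$ for all $\xi>0$. By \eqref{gen} and dominated convergence,
\[
\log\sum_ne^{-\xi\ell_n}=\sum_{m\ge1}\frac{f(m\xi)}m\sim B\,\zeta(d+2)\,\xi^{-d-1}.
\]
By Kohlbecker's Tauberian theorem \cite[Thm.~4.12.1]{BGT}, a relation $\log\sum_ne^{-\xi\ell_n}\sim A\xi^{-p}$ with $A,p>0$ implies $\log\#\{n:\ell_n\le\ell\}\sim(1+1/p)(pA)^{1/(p+1)}\ell^{p/(p+1)}$. Take $p=d+1$ and use $\Lambda(\ell)\sim\ell^2$.
\end{proof}

\begin{corollary}[Failure of Varadhan's formula for $\mathsf S$]\label{c:monge}
For $\DF\otimes\DF$-almost every $(\eta,\eta')$,
\[
\lim_{t\downarrow0}\,-4t\log p_t(\eta,\eta')>\mathsf S(\eta,\eta')^2 .
\]
\end{corollary}

\begin{proof}
Almost surely $\eta,\eta'\in\Ps$ and the atoms of $\eta'$ are dense in $\X$. Also $\inf_ns'_n/s_n=0$ almost surely, by \eqref{decay} and because $T'_n-T_n$ is a symmetric random walk. Fix such a pair. Clearly $\D\ge\mathsf S$, and we must exclude equality.

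The set of all matchings, finite or not, is compact in $\{0,1\}^{\mathbb N\times\mathbb N}$. On it the sum defining $\cos\D$ is continuous, by the Cauchy--Schwarz inequality. Let $M$ be a maximizer. Let $v_i$ be the term of this sum that involves the atom $i$ of $\eta$, and $v'_j$ the term that involves the atom $j$ of $\eta'$. For unmatched atoms these numbers are $0$.

If $\D=\mathsf S$, then $M$ is also optimal in \eqref{shk}. Given $(i,j)\notin M$ and $p>0$, detach the fraction $\eps p$ of the atom $i$ and the fraction $\eps/p$ of the atom $j$, and pair these pieces. This changes the sum in \eqref{shk} by
\[
\eps\Big(\sqrt{s_is'_j}\;\mathsf c(x_i,x'_j)-\tfrac12\big(pv_i+v'_j/p\big)\Big)+O(\eps^2).
\]
Optimizing over $p$ gives $s_is'_j\,\mathsf c(x_i,x'_j)^2\le v_iv'_j\le v_i$. The same holds trivially when $(i,j)\in M$.

Choose finitely many atoms of $\eta'$ such that each point of $\X$ is within distance $1$ of one of them. Using only these $j$, we get $v_i\ge\delta s_i$ for all $i$ and some $\delta>0$. Thus every $i$ is matched to an atom of mass at least $\delta^2s_i$. It follows that $s'_n\ge\delta^2s_n$ for all $n$, a contradiction.
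\end{proof}

\section{Applications}\label{s:appl}

\paragraph{Brownian motion on the space of probability measures}
Dirichlet form theory defines transition probabilities only outside an exceptional set of starting points. By \eqref{pt}, the measures $p_t(\eta,\eta')\dd\DF(\eta')$ form a Markov transition function for \emph{every} $\eta\in\Pa$, including Dirac masses and empirical measures. The semigroup maps $L^1(\DF)$ into the bounded functions that are continuous in the atomic topology. Equilibrium is approached uniformly in the starting point:
\[
\sup_{\eta,\eta'\in\Pa}|p_t(\eta,\eta')-1|\le Ce^{-\Lambda(\ell_1)t},\qquad t\ge1 .
\]

\paragraph{The infinitely-many-neutral-alleles diffusion}
On polynomials in the power sums $\sum_is_i^n$, our form reduces to
\[
4\,\E\Big[\sum_is_i(\partial_{s_i}u)^2-\Big(\sum_is_i\partial_{s_i}u\Big)^2\Big],
\]
where $(s_i)$ has the Poisson--Dirichlet law with parameter $\beta$. Up to a numerical factor this is the form of the diffusion in \cite{EK81}. Apply Theorem~\ref{t:lsi} with $\X=\mathbb S^2$, and note that its lower bound was proved with functions of the masses only. It follows that the best constant in the logarithmic Sobolev inequality of \cite{FSWX}, in the one-parameter case, is comparable to $\log(1+1/\beta)$ up to absolute factors.

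\paragraph{Approximation of functions of a measure}
By Theorem~\ref{t:spec}, the domain of $\cE$ embeds compactly into $L^2(\DF)$. By the min--max principle, $Y_0,\dots,Y_{n-1}$ span an optimal $n$-dimensional space for approximating in $L^2(\DF)$ all functions with $\cE(u)\le1$. The worst-case error is $\Lambda(\ell_n)^{-1/2}$. By Corollary~\ref{c:weyl}, it has the exact order $(\log n)^{-(d+2)/(d+1)}$.

\end{document}
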